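# Z-Score Gradient Filtering Ends Up Keeping the Small Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZSharp builds the ascent step of Sharpness-Aware Minimization (SAM) from the gradient components with the largest absolute Z-scores, discarding a fraction $Q_p$ in order to remove the small ones. We ask which components it keeps after the filter has acted on the trajectory for some time. On the isotropic quadratic, with small steps and any number of layers, the filter reverses its purpose. If $Q_p>1/2$, then from a typical initialization every kept component becomes negligible compared with the median component. For one wide layer, the long-run share of the squared gradient norm that passes the filter is $(1-2Q_p)_+$, asymptotically the smallest share that any vector allows. The reversal can also prevent convergence. On a class of nearly isotropic, strongly convex losses, including strongly penalized Poisson regression with positive features, fixed-radius ZSharp stays away from the minimizer for about half of all initializations, however small the step size. On the same losses, SAM, magnitude filtering, and Z-score filtering with $Q_p<1/2$ all converge.

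## 1. Introduction

SAM [2] evaluates the gradient at a point displaced along the current gradient. Yun [1] proposed ZSharp, which standardizes the gradient within each layer and displaces only the coordinates whose absolute Z-scores exceed the $Q_p$-th percentile. The mask is computed from the centered gradient but applied to the raw one. The recommended value is $Q_p=0.95$.

**Existing Problem.** The motivation for ZSharp identifies a component far from its layer's mean with a large component. This is accurate for a typical Gaussian vector. Along a trajectory, however, the gradient has been shaped by all earlier masks. The convergence analysis in [1] uses only that masking cannot increase the norm, together with assumptions on the noise. It does not say which components survive, or how much of the gradient they carry.

**Our idea.** Perturbing a coordinate makes the descent step push its gradient component toward zero. Under magnitude filtering, that component then loses its place in the mask. Under Z-score filtering it can stay, because zero is itself an outlier when most of the layer sits near a common nonzero value. We prove that the dynamics create this situation. The components with the less frequent sign shrink toward zero, the others level out, and the mask settles on the former.

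Theorem 3 and Corollary 4 establish this reversal and locate a transition at the median, $Q_p=1/2$. Theorem 5 shows that the reversal can prevent convergence. Proposition 6 shows that, on the same losses, any filter that retains a fixed share of the gradient converges.

## 2. Methodology

**Preliminaries.** The coordinates of $w\in\mathbb R^d$ are partitioned into layers. We use full gradients $g_t=\nabla L(w_t)$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Sharpness-Aware Minimization

All methods considered have the form
$$w_{t+1}=w_t-\eta_t\nabla L(w_t+\epsilon_t),\qquad \eta_t>0,\quad \sum_t\eta_t=\infty .$$
The descent step starts from $w_t$, as in the description of the algorithm in [1, Section 2]. SAM takes $\epsilon_t=\rho g_t/\|g_t\|$.

### 2.2 Z-Score Filtered Ascent Step

The Z-score of $g_i$ is $(g_i-\mu)/\sigma$, where $\mu$ and $\sigma$ are the mean and standard deviation of its layer. It is zero on a constant layer. Put $k=d-\lfloor Q_pd\rfloor$ and assume $1\le k<d$. The mask $S(g)$ consists of the $k$ coordinates with the largest absolute Z-scores, pooled over layers, with ties broken arbitrarily. This is the percentile rule of [1] up to rounding and ties.

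Coordinates in the mask are *kept* and the rest are *discarded*. Let $g_\Omega$ be $g$ with the discarded components set to zero. The *retained share* is
$$E(g)=\|g_\Omega\|^2/\|g\|^2,\qquad E_t=E(g_t).$$
It is the squared cosine between the ascent direction and the gradient. The *magnitude filter*, which keeps the $k$ largest $|g_i|$, always has $E\ge1-Q_p$.

Two forms of ZSharp appear in [1]:

- The *normalized* form, $\epsilon=\rho g_\Omega/\|g_\Omega\|$, is the algorithm. If $g_\Omega=0$ it falls back to SAM. As is customary [4, 5], we omit the numerical constant in the denominator.
- The *unnormalized* form, $\epsilon=rg_\Omega$, is the ascent step used in the analysis.

A vector is *unbalanced* if it has no zero component and every layer contains both signs, in unequal numbers. Its *minority set* $Z$ consists of the coordinates having the less frequent sign in their layer. In a layer of size $n$, the *upper components* are the $\lfloor n/2\rfloor+1$ components of the majority sign with the largest magnitudes, together with any tied with them.

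## 3. Theoretical Analysis

Proofs are in Appendix C. We begin with the worst case of the filter.

**Lemma 1.** *For one layer, $E(g)\ge 2k/d-1\ge1-2Q_p$ for every $g\ne0$. A vector with $\lfloor d/2\rfloor+1$ ones and zeros elsewhere has $E\to(1-2Q_p)_+$ as $d\to\infty$.*

The next lemma explains why this worst case is also where trajectories go. Consider a process that repeatedly shrinks the kept components, up to small errors:
$$x_{t+1,i}=x_{t,i}\exp\big(-\tau_t\mathbf 1[i\in S(x_t)]+\varepsilon_{t,i}\big).\tag{1}$$
Signs are preserved, so $Z$ is fixed. Call a step *exceptional* if it keeps an upper component and discards a minority component, possibly in different layers.

**Lemma 2.** *Let $x_0$ be unbalanced. There are $\tau,C>0$, which can be chosen locally uniformly in $x_0$, with the following property. For every finite or infinite run of (1) with $0<\tau_t\le\tau$ and $\sum_t\max_i|\varepsilon_{t,i}|\le\tau$,*
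$$\sum_{t\ \mathrm{exceptional}}\tau_t\le C .$$
*Moreover, the minority components of each layer stay within a factor $C$ of one another.*

**Theorem 3 (Reversal of the filter).** *Let $L(w)=\frac12\|w-w^*\|^2$, and let $g_0=w_0-w^*$ be unbalanced, with minority set $Z$. Fix $r,\rho>0$. The following hold for every sufficiently small constant step size $\eta$.*

*(a) If $k\le|Z|$, unnormalized ZSharp satisfies $\sum_tE_t<\infty$ and*
$$\frac{\max_{i\in S(g_t)}|g_{t,i}|}{\operatorname{median}_i|g_{t,i}|}\longrightarrow0 .$$

*(b) If $k\ge d/2$, unnormalized ZSharp eventually keeps all of $Z$ at every step. With $\theta=1-\eta r/(1-\eta)$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}E_t\le1-\theta^2\,\frac{d-k}{d-|Z|}.$$

*(c) If $k\le|Z|$, normalized ZSharp reaches an iterate with $\|g_t\|\ge c$ and $\|(g_t)_\Omega\|\le C\eta$ within $C/\eta$ steps. Here $c,C>0$ do not depend on $\eta$.*

**Corollary 4 (Typical initialization).** *In Theorem 3, let $g_0$ be standard Gaussian. Fix $Q_p\in(0,1)$, $\alpha>0$ and the number of layers, and let all layer sizes tend to infinity. With probability tending to one, the following hold for unnormalized ZSharp and all sufficiently small $\eta$.*

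- *If $Q_p>1/2$, then $E_t\to0$.*
- *If $Q_p\le1/2$, then $\limsup_T\frac1T\sum_{t<T}E_t\le1-2Q_p+\alpha$.*

For one layer, Lemma 1 gives the matching lower bound at every step. The long-run retained share is therefore $(1-2Q_p)_+$ in this limit.

On the quadratic, the discarded components still decay through ordinary gradient descent. A small cubic term changes this.

**Assumption 1.** There is one layer, and $L(w)=\frac12\|w\|^2+\gamma f(w)$ with $\gamma>0$. The function $f$ is convex and $C^3$, and each matrix $\nabla^2(\partial_if)(w)$, $1\le i\le d$, is negative definite for all $w$.

Write $w^*$ for the minimizer. Call a trajectory *regular* if its filtered gradient is never exactly zero. For analytic $f$, small $\gamma$ and any fixed schedule of small steps, almost every trajectory is regular (Appendix C.6).

**Theorem 5 (Failure to converge).** *Under Assumption 1, run normalized ZSharp with $k<d/2$ and $\rho\in(0,1]$. In both cases below, if $\sup_t\eta_t$ is sufficiently small, every regular trajectory satisfies*
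$$c\gamma\rho^2\le\liminf_t\|w_t-w^*\|\le\limsup_t\|w_t-w^*\|\le C\gamma\rho^2 .$$

*(a) The radius $\rho$ and the start $w_0$ are given, and $\gamma$ is sufficiently small. The vector $w_0$ has no zero entry, more than $d/2$ positive entries and at least $k$ negative entries.*

*(b) We have $\gamma\le\gamma_0(f)$, the radius $\rho\in(0,1]$ is arbitrary, and $w_0$ lies in a nonempty open set, depending on $\gamma$ and $\rho$, whose closure contains $w^*$.*

*The constants $c,C>0$ depend only on $f$ and on a bound for $\|w_0\|$. The smallness thresholds are locally uniform in $w_0$.*

When $Q_p>1/2$, a standard Gaussian vector meets the sign conditions of (a) with probability tending to $1/2$ as $d\to\infty$. Part (b) shows that, for a fixed loss, no positive radius is small enough to guarantee convergence.

**Proposition 6.** *Let $L$ be $\lambda$-strongly convex, with a $\beta_2$-Lipschitz Hessian on the ball of radius $\|w_0-w^*\|+2\rho$ about $w^*$. Suppose a filter always has $E\ge c_0^2>0$, and $\beta_2\rho\le c_0\lambda$. Then the normalized method with sufficiently small steps $\eta_t\to0$ converges to $w^*$.*

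Under Assumption 1 we have $\lambda=1$ and $\beta_2=O(\gamma)$. So for small $\gamma$, SAM and the magnitude filter converge from the starts in Theorem 5. By Lemma 1, so does ZSharp with $k>d/2$.

## 4. Worked Examples

**A five-dimensional example.** Take one layer, $k=2$ and $g_0=(1,1,1,-10,-10)$. In a vector with two distinct values, the less frequent value is farther from the mean. Unnormalized ZSharp therefore keeps the last two coordinates forever, and
$$E_t=\frac{200\,\theta^{2t}}{3+200\,\theta^{2t}}.$$
The retained share falls from $0.985$ to $0$.

**Dependence on the percentile.** For a long Gaussian vector, both filters initially retain $1-Q_p+2q\varphi(q)$. Here $\varphi$ is the standard normal density and $q$ is the $(1+Q_p)/2$ normal quantile. The table evaluates the formulas for one layer. All percentiles tested in [1] lie between $0.75$ and $0.95$.

| $Q_p$ | Initial share | Magnitude filter, at every step | Z-score filter, long run |
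|---|---|---|---|
| 0.25 | 0.99 | at least 0.75 | 0.5 |
| 0.50 | 0.93 | at least 0.50 | 0 |
| 0.75 | 0.72 | at least 0.25 | 0 |
| 0.95 | 0.28 | at least 0.05 | 0 |

**Poisson regression.** Let the feature vectors $a_j$ have positive entries and span $\mathbb R^d$. The Poisson loss $f(w)=\sum_j\big(e^{\langle a_j,w\rangle}-y_j\langle a_j,w\rangle\big)$ has
$$\nabla^2(\partial_if)=\sum_ja_{j,i}\,e^{\langle a_j,w\rangle}a_ja_j^\top\succ0 .$$
After the substitution $w\mapsto-w$, it satisfies Assumption 1. Theorem 5 thus applies to every such data set with a sufficiently strong ridge penalty, with the signs in (a) reversed.

## 5. Conclusion

Centering makes the Z-score filter behave differently from magnitude filtering along a trajectory. Once more than half of the components are discarded, the mask can settle on components that it has itself made negligible. This is the typical outcome on the isotropic quadratic, and on nearby strongly convex losses it prevents convergence.

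The results concern full gradients, plain gradient steps and nearly isotropic curvature. The step-size thresholds depend on the dimension and the start. Whether the reversal survives minibatch noise and AdamW in deep networks remains open.

## References

1. V.-D. Yun. Sharpness-aware minimization with Z-score gradient filtering. arXiv:2505.02369, 2025.
2. P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
3. P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. JMLR 24, 2023.
4. K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.
5. D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.
6. P. D. Khanh, H.-C. Luong, B. Mordukhovich, D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. NeurIPS, 2024.
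7. S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
8. P. Mi, L. Shen, T. Ren, Y. Zhou, X. Sun, R. Ji, D. Tao. Make sharpness-aware minimization stronger: a sparsified perturbation approach. NeurIPS, 2022.
9. S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
10. H. Hotelling, L. Solomons. The limits of a measure of skewness. Ann. Math. Statist. 3, 1932.
11. M. Grinfeld, S. Volkov, A. Wade. Convergence in a multidimensional randomized Keynesian beauty contest. Adv. Appl. Probab. 47, 2015.

# Appendix

## A. Overview

**(A) Leveling.** In each layer we follow two groups, the upper components and the minority components. When the mask splits a group that is spread out, it makes the group more level. A potential function bounds the total weight of such steps.

**(B) Reversal.** At every other step, a kept upper component forces the threshold below Z-score $1$. All minority components, in all layers, are then kept too.

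**(C) Trapping.** Once $k$ components are near zero, they shield the smallest majority component from the mask. The normalized perturbation still has length $\rho$, and the third derivative turns it into a steady push on the shielded component.

## B. Related Works

Bartlett, Long and Bousquet [3] and Wen, Ma and Li [4] identify the limiting ascent direction of SAM on quadratics as the top Hessian eigenvector. They also show how its oscillation acts through the third derivative, an effect that we use in Theorem 5. Their ascent direction is always the gradient itself, so the question of the retained share does not arise.

Fixed-radius SAM converges on smooth strongly convex losses with suitable step sizes [5, 6]. The obstructions in [5, 6, 7] come from noise, nonconvexity, nonsmoothness or a step size that does not vanish. Theorem 5 needs none of these. Mi et al. [8] analyze sparse masks with decaying radii, and the theorem in [1] concerns unnormalized ascent. Neither covers the setting of Theorem 5 or describes the long-run mask.

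The bound $E\ge k/d$ for the magnitude filter is standard [9]. The inequality $|\text{mean}-\text{median}|\le\sigma$ is due to Hotelling and Solomons [10]. Process (1) resembles the beauty-contest process of [11], which resamples the point farthest from the barycenter. We use no result about that process.

## C. Theoretical Analysis: Proofs

### C.1 Proof of Lemma 1

Let $m=d-k$. The discarded components have the $m$ smallest values of $(g_i-\mu)^2$, and these sum to at most $m\sigma^2$. Hence
$$\sum_{i\notin S}g_i^2\le2m\mu^2+2m\sigma^2=\frac{2m}d\|g\|^2 .$$
In the example the ones are closer to the mean than the zeros, so $E=\big(1-m/(\lfloor d/2\rfloor+1)\big)_+$. ∎

### C.2 Proof of Lemma 2

Negating a layer does not change its absolute Z-scores, so assume that every majority sign is positive. In a layer of size $n$, put $h=\lfloor n/2\rfloor+1$. Let $A$ be the largest entry, $M>0$ the $h$-th largest, and $-B<0$ the smallest. Then
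$$\Big(1+\frac1n\Big)M-\Big(1-\frac1n\Big)B\;\le\;2\mu\;<\;A+M-\frac{2M}n.\tag{2}$$
The lower bound holds because $h\ge(n+1)/2$ and at most $(n-1)/2$ entries are negative. The upper bound holds because the entries sum to less than $(h-1)A+(n-h)M$, and $h-1\le n/2$.

Each layer has two *groups*. The group $G^-$ consists of its negative entries. The group $G^+$ consists of its current $h$ largest entries, with ties resolved in favor of kept entries. The *depth* of a member of a group $G$ is
$$s_i=\log\big(\max_{j\in G}|x_j|\,/\,|x_i|\big).$$
The *width* of $G$ is its largest depth. A group is *split* if it has both kept and discarded members.

Fix $\chi>0$ such that $M\ge e\chi A$ in every layer at time $0$. Take $\tau\le1/3$, small in terms of $\chi$ and the layer sizes. Step 2 shows inductively that $M\ge\chi A$ at all times.

**Step 1: an ordering property.** While $M\ge\chi A$, the following holds in each group.

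> (P) A member of depth at most $2\tau$ is strictly farther from $\mu$ than every member of smaller magnitude.

For $x_i>x_j$ in $G^+$, this means $x_i+x_j>2\mu$. We have $x_i+x_j\ge e^{-2\tau}A+M$, so it follows from (2) when $\tau\le\chi/n$.

For $x_i<x_j$ in $G^-$, it means $x_i+x_j<2\mu$. We have $x_i+x_j<-e^{-2\tau}B$, so it follows from (2) when $2\tau\le1/n$.

**Step 2: widths do not grow.** First ignore the errors. Let $\Delta\in[0,\tau_t]$ be the decrease of $\log\max|x_j|$ over the current members of a group. Discarded members lose depth $\Delta$, and kept members gain depth $\tau_t-\Delta$.

If $\Delta<\tau_t$, the new maximum is a discarded member whose old depth was $\Delta$. By (P), every kept member had depth at most $\Delta$, so its new depth is at most $\tau$. Thus a depth can increase only within $[0,\tau]$.

Updating the membership of $G^+$ can only raise its smallest entry. If a newcomer becomes the maximum, all members of the new group lie in $[e^{-\tau_t}M,M]$. In all cases, the new width is at most the larger of the old width and $\tau$.

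The errors change each ordered depth by at most $2\max_i|\varepsilon_{t,i}|$. Hence, for $t'\ge t$,
$$\operatorname{width}(t')\le\max\{\operatorname{width}(t),\tau\}+2\tau.\tag{3}$$
Since $3\tau\le1$, this maintains $M\ge\chi A$. It also proves the last claim of the lemma.

Call a group *open* before the first time its width is at most $2\tau$, and *closed* from then on. By (3), a closed group has width at most $4\tau$.

**Step 3: open groups are split for bounded total weight.** Define
$$\phi(s)=\begin{cases}-s,&0\le s\le\tau,\\-\tau+n(s-\tau),&s\ge\tau,\end{cases}\qquad\Phi=\sum_{i\in G}\phi(s_i)\ge-n\tau .$$
Consider a step at which $G$ is open, again ignoring errors at first. If $G$ is not split, the depths of its members do not change.

Suppose $G$ is split. Some member of depth greater than $2\tau$ is then discarded: such members exist, and if they were all kept, (P) would force every member to be kept. The changes in $\Phi$ are as follows.

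- This discarded member lowers $\Phi$ by $n\Delta$.
- Each of the at most $n-2$ other discarded members raises $\Phi$ by at most $\Delta$.
- By Step 2, each kept member lowers $\Phi$ by $\tau_t-\Delta$, and there is at least one.

So $\Phi$ falls by at least $\tau_t$.

Updating the membership of an open $G^+$ cannot raise $\Phi$. A newcomer had depth greater than $2\tau$, measured from the old maximum, and now has depth greater than $\tau$. It replaces a member that is at least as deep, and $\phi$ is increasing in that range.

The errors add at most $2n^2\tau$ to $\Phi$ over the whole run. Therefore the sum of $\tau_t$ over steps at which some group is open and split is bounded in terms of the initial widths and the layer sizes.

**Step 4: no other step is exceptional.** We first claim that, for some $c>0$ depending only on $\chi$ and the layer sizes,
$$|M-\mu|\le(1-c)\sigma .\tag{4}$$
Since $M$ is a median,
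$$|M-\mu|\le\frac1n\sum_i|x_i-M|\le\frac1n\sum_i|x_i-\mu|\le\sigma .$$
After rescaling, the layer lies in the compact set defined by $A+B=1$, $A,B\ge0$ and $M\ge\chi A$. On this set $\sigma\ge1/\sqrt{2n}$. Equality above would force the entries to take two values equally often. Then $M=-B$, which gives $A=B=0$, a contradiction. Compactness proves (4).

Now consider a step at which no group is both open and split, and suppose an upper component is kept. Its group $G^+$ is closed or entirely kept, so the layer has a kept entry in $[M,e^{4\tau}M]$. By (4), for small $\tau$ this entry has absolute Z-score at most $1-c/2$. Hence so does every discarded entry, in every layer.

Suppose some layer has a discarded negative entry, and let $A,B,M,\mu$ now refer to that layer. Its group $G^-$ is closed or entirely discarded, so it has a discarded entry $x_j\in[-B,-e^{-4\tau}B]$. For small $\tau$, it follows that $-B$ has absolute Z-score less than $1$.

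The Z-scores of a layer have mean square $1$, so $A$ has absolute Z-score at least $1$ and is kept. As before, this layer then has a kept entry $x_i\in[M,e^{4\tau}M]$. Since $x_i>x_j$ and $x_i$ is at least as far from $\mu$,
$$2\mu\le x_i+x_j\le e^{4\tau}M-e^{-4\tau}B .$$
This contradicts the lower bound in (2) for small $\tau$. The step is therefore not exceptional, and Step 3 completes the proof. ∎

### C.3 Proofs of Theorem 3 and Corollary 4

The gradient obeys $g_{t+1}=(1-\eta)g_t-\eta\epsilon_t$. Put $x_t=(1-\eta)^{-t}g_t$, which has the same Z-scores as $g_t$.

In the unnormalized case, $x_t$ follows (1) with $e^{-\tau_t}=\theta$ and no errors. For small $\eta$, Lemma 2 shows that only finitely many steps are exceptional.

**(a)** Since $k\le|Z|$, every step that keeps an upper component is exceptional. So the upper components of $x_t$ are eventually constant. They make up more than half of the coordinates, so $\|x_t\|$ and the median magnitude are bounded below.

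Eventually the mask contains only coordinates that are kept infinitely often, and these tend to zero. This proves the stated limit. Finally,
$$\|x_{t+1}\|^2=\big(1-(1-\theta^2)E_t\big)\|x_t\|^2,$$
which gives $\sum_tE_t<\infty$.

**(b)** Since $k\ge d/2$, every mask contains an upper component. So eventually all $m=d-k$ discarded coordinates lie outside $Z$.

Put $y_t=\theta^{-t}x_t$. The product $\prod_{i\notin Z}|y_{t,i}|$ is eventually multiplied by $\theta^{-m}$ at each step. Hence
$$\log\|y_T\|^2\ge\frac{Tm}{d-|Z|}\log\theta^{-2}-O(1).$$
On the other hand,
$$\log\|y_{t+1}\|^2-\log\|y_t\|^2=\log\big(1+(\theta^{-2}-1)(1-E_t)\big)\le(\theta^{-2}-1)(1-E_t).$$
Sum over $t<T$ and use $\log\theta^{-2}\ge\theta^2(\theta^{-2}-1)$.

**(c)** Now $x_t$ follows (1), without errors, with
$$e^{-\tau_t}=1-\frac{\eta\rho}{(1-\eta)\|(g_t)_\Omega\|}.\tag{5}$$
For $\eta\le1/2$, we have $\tau_t\le\tau$ as long as $\|(g_t)_\Omega\|\ge2\eta\rho/(1-e^{-\tau})$. Let $T$ be the first time this inequality fails.

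Before $T$, signs are preserved and $\|g_t\|_1$ falls by at least $\eta\rho$ per step. So $T\le\|g_0\|_1/(\eta\rho)$. The largest upper component of a layer of $x_t$ shrinks only at exceptional steps, and by Lemma 2 it loses at most a constant factor. Since $(1-\eta)^T\ge e^{-2\|g_0\|_1/\rho}$, we get $\|g_T\|\ge c$. ∎

For Corollary 4, the signs of $g_0$ are independent and uniform. With probability tending to one, $g_0$ is unbalanced and $|Z|=(1/2-o(1))d$. Apply (a) when $Q_p>1/2$ and (b) when $Q_p\le1/2$, noting that $\theta\to1$ as $\eta\to0$. ∎

### C.4 Proof of Theorem 5

Write $u=g_\Omega/\|g_\Omega\|$. A prime denotes the next iterate. We work in a fixed large ball, and the bounds below show that the iterates stay in it.

**Change of variables.** Strong convexity gives $\|w^*\|=O(\gamma)$. Let $H=\nabla^2L(w^*)=I+O(\gamma)$. By Taylor's formula and Assumption 1,
$$\nabla L(w^*+v)=Hv-\gamma N(v),$$
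where $N$ is Lipschitz and every component $N_i(v)$ lies between two positive multiples of $\|v\|^2$.

Put $p=H^{-1}(w-w^*)$. In this subsection, $A=\|p\|_\infty$. The update is
$$p'=p-\eta Hp-\eta\rho u+\eta\gamma H^{-1}N(Hp+\rho u).$$
For small $\gamma$, there are therefore constants $0<c_1\le C_1$, depending only on $f$ and the ball, such that
$$p'=(1-\eta)p-\eta\rho u+\eta\gamma\xi,\qquad c_1\rho^2-C_1A\le\xi_i\le C_1(\rho^2+A),\qquad\|g-p\|\le C_1\gamma A.\tag{6}$$

Fix a set $P$ of more than $d/2$ coordinates. Let $\Sigma$ be the cone of nonnegative vectors with at least $k$ zero entries. Set
$$a=\min_{i\in P}p_i,\qquad D=\operatorname{dist}(p,\Sigma),\qquad\kappa=\frac1{16d}.$$

**Lemma 7 (Trap).** *For every $R_0\ge4C_1/c_1$ there is $\gamma_1>0$, independent of $\rho\in(0,1]$, with the following property. Suppose that*
$$0<A_0\le R_0a_0,\qquad D_0\le\kappa a_0/2,\qquad\gamma(1+A_0/\rho^2)\le\gamma_1 .$$
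*Then, for sufficiently small steps, a regular trajectory satisfies*
$$\liminf_ta_t\ge\tfrac34c_1\gamma\rho^2,\qquad\limsup_tA_t\le2C_1\gamma\rho^2 .$$

*Proof.* Put
$$R=2R_0,\qquad\omega=\frac{\kappa^2}{4dR^2},\qquad V=D^2+\omega\|p\|^2,\qquad A_*=\frac{c_1\rho^2}{4C_1},$$
and $a_{\min}=\min\{a_0,\ A_*/(2R),\ \frac34c_1\gamma\rho^2\}$. We prove by induction that
$$a\ge a_{\min},\qquad A\le\max\{A_0,A_*\},\qquad A\le Ra,\qquad V\le\kappa^2a^2.\tag{7}$$
The third inequality implies $\omega\|p\|^2\le\kappa^2a^2/4$, so (7) holds initially. We take $\gamma_1$ small enough that (7) implies $\|g-p\|\le\kappa a/4$. The steps are taken small in terms of $a_{\min}$ and $\rho$.

*The smallest entries in $P$ are discarded.* Since $D\le\kappa a$, all entries of $p$ are at least $-\kappa a$. The mean $\mu$ of $g$ therefore satisfies
$$2\mu\ge(1+1/d-3\kappa)a>0 .$$
There are also $k$ coordinates $j$ with $|g_j|\le2\kappa a$. If $i\in P$ and $p_i\le(1+\frac1{2d})a$, then for each such $j$ we have $g_j<g_i$ and
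$$g_i+g_j\le\Big(1+\frac1{2d}+3\kappa\Big)a<2\mu .$$
These $k$ coordinates are strictly farther from $\mu$ than $g_i$, so $u_i=0$. The other entries in $P$ exceed $a$ by $a/(2d)$, which is more than a small step can remove. Thus
$$a'\ge(1-\eta)a+\eta\gamma(c_1\rho^2-C_1A).\tag{8}$$

If $|p_i|\ge A/2$, then $g_i$ has the sign of $p_i$, so the term $-\eta\rho u_i$ cannot increase $|p_i|$. The remaining entries have a margin of $A/2$. Thus
$$A'\le(1-\eta)A+\eta\gamma C_1(\rho^2+A)\le(1-\eta/2)A+C_1\eta\gamma\rho^2.\tag{9}$$

*The first three inequalities in (7).* For small $\gamma_1$, (9) shows that $A\le A_*$ persists once it holds, and that $A'\le(1-\eta/4)A$ until then. This gives the second inequality. It also shows that the steps with $A>A_*$ have total length $\sum\eta_t=O(1+A_0/\rho^2)$.

When $A>A_*$, (8) gives $a'\ge a/2\ge A_*/(2R)$. When $A\le A_*$, it gives
$$a'\ge(1-\eta)a+\tfrac34\eta c_1\gamma\rho^2.\tag{10}$$
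In both cases $a'\ge a_{\min}$.

Let $R_t=\max\{R_0,\max_{s\le t}A_s/a_s\}$. By (8) and (9),
$$A'-R_ta'\le\eta\gamma R_t\big(2C_1A-\tfrac34c_1\rho^2\big).$$
The right side is negative when $A\le A_*$. Otherwise $R_{t+1}-R_t\le4C_1R^2\gamma\eta$. The total increase of $R_t$ is therefore $O(\gamma_1)$, so $R_t\le R$ for small $\gamma_1$.

*The last inequality in (7).* If $V<\kappa^2a^2/2$, one small step cannot violate it. Suppose then that $V\ge\kappa^2a^2/2$. It follows that $D\ge\kappa a/2$ and $\operatorname{dist}(g,\Sigma)\ge\kappa a/4$.

If $i$ is kept and $j$ is discarded, then $g_j\ge\mu-|g_i-\mu|\ge-|g_i|$, because $\mu\ge0$. Hence $\operatorname{dist}(g,\Sigma)\le\sqrt d\,\|g_\Omega\|$, and
$$\|g_\Omega\|\ge\frac{\kappa a}{4\sqrt d}.$$

Let $\bar p$ be a point of $\Sigma$ nearest to $p$, and put $q=p-\bar p$. Each $q_i$ equals $0$ or $p_i$, so $p_iq_i\ge0$. Using $\|q\|\le\kappa a$,
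$$\langle u,q\rangle\ge-\frac{\|g-p\|\,\|q\|}{\|g_\Omega\|}\ge-4\sqrt d\,\|g-p\|,\qquad\langle u,p\rangle\ge\|g_\Omega\|-\|g-p\|.$$
For small $\gamma_1$, this gives $\langle u,q+\omega p\rangle\ge c_2a$ with $c_2=\omega\kappa/(8\sqrt d)$.

Bound $D'$ by $\|p'-(1-\eta)\bar p\|$ and expand with (6). For $\eta\le1/2$,
$$V'\le(1-\eta)^2V-c_2\eta\rho a+C\eta\gamma(\rho^2+A)a+C\eta^2 .$$
By (8), $(a')^2\ge(1-\eta)^2a^2-C\eta\gamma Aa$. Also $\gamma(\rho^2+A)\le2\gamma_1\rho$. Therefore
$$V'-\kappa^2(a')^2\le-\eta\rho a(c_2-C\gamma_1)+C\eta^2\le0$$
for small $\gamma_1$ and small $\eta$. This completes the induction.

Since $\sum\eta_t=\infty$, the two limits follow from (9) and (10). ∎

Because $H=I+O(\gamma)$, the conclusion of Lemma 7 implies that of Theorem 5. It remains to enter the trap.

**Proof of (b).** Choose $P$ with $|P|=d-k$. Take the starts for which $0<A<2a$, $A<\rho^2$, and the part of $p$ outside $P$ has norm less than $\kappa a/2$. This set is open and nonempty, and its closure contains $w^*$. Lemma 7 applies whenever $\gamma\le\gamma_1/2$.

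**Proof of (a).** Let $P$ be the set of positive coordinates of $w_0$, and $Z$ its complement. For small $\gamma$, the gradient $g_0=w_0+O(\gamma)$ has the same signs. On bounded sets,
$$g_{t+1}=(1-\eta_t)g_t-\eta_t\rho u_t+O(\gamma\eta_t).$$
Put $x_t=g_t/\prod_{s<t}(1-\eta_s)$, and define $\tau_t$ by (5) with $\eta=\eta_t$. Fix a large $\Theta$, and let $T$ be the first time at which $\sum_{t<T}\tau_t\ge\Theta$.

We check inductively that Lemma 2 applies up to $T$. While it applies, $\|g_t\|\le e\|g_0\|$. So the iterates are bounded and $\tau_t\ge c\eta_t$. The elapsed time $\sum\eta_t$ is therefore $O(\Theta)$, and every $|g_{t,i}|$ is bounded below by a positive constant depending on $\Theta$. It follows that $\tau_t=O_\Theta(\eta_t)$ and $\varepsilon_{t,i}=O_\Theta(\gamma\eta_t)$. The hypotheses of Lemma 2 thus persist when $\gamma$ and the steps are small. Moreover $T<\infty$, since $\sum\eta_t=\infty$.

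Every step before $T$ that keeps a positive entry is exceptional. Indeed, $k\le|Z|$, so some negative entry is discarded. The kept positive entry must then lie above the mean, and so a largest entry is kept.

By Lemma 2, the positive entries of $x_T$ therefore lie in an interval $[c,C]$ independent of $\Theta$. Every nonexceptional step lowers $\sum_{i\in Z}\log|x_i|$ by at least $\tau_t$, up to the errors. The negative entries stay within a constant factor of one another, so at time $T$ they are all $O(e^{-\Theta/d})$.

Recall that $\|g-p\|\le C_1\gamma A$. We thus have $A_T\le R_0a_T$ for some $R_0\ge4C_1/c_1$ independent of $\Theta$. Choosing $\Theta$ large and then $\gamma$ small gives $D_T\le\kappa a_T/2$ and $\gamma(1+A_T/\rho^2)\le\gamma_1$. Lemma 7 applies from time $T$. ∎

### C.5 Proof of Proposition 6

Let $v=w-w^*$ and $s=\|v\|$, and suppose $0<s\le s_0:=\|w_0-w^*\|+\rho$. With $H=\nabla^2L(w)$,
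$$\|\nabla L(w+\epsilon)-g-H\epsilon\|\le\tfrac12\beta_2\rho^2,\qquad\|Hv-g\|\le\tfrac12\beta_2s^2 .$$
Strong convexity gives $\langle g,v\rangle\ge\lambda s^2$ and $\langle\epsilon,g\rangle\ge\rho c_0\lambda s$. Hence
$$\langle\nabla L(w+\epsilon),v\rangle\ge\big(\lambda-\tfrac12\beta_2\rho\big)s^2+\rho\big(c_0\lambda-\tfrac12\beta_2\rho\big)s\ge\tfrac12\lambda s^2 .$$
If $G$ bounds the gradient on the ball, then $(s')^2\le(1-\eta\lambda)s^2+\eta^2G^2$. This also holds at $s=0$. Small steps therefore preserve $s\le s_0$. Since $\eta_t\to0$ and $\sum\eta_t=\infty$, we get $s\to0$. ∎

### C.6 Almost every trajectory is regular

Let $f$ be analytic, let $\gamma$ be small, and fix a schedule of small steps. A similar statement for SAM appears in [4].

By strong convexity, $\nabla L$ is an analytic diffeomorphism of $\mathbb R^d$. For a fixed mask $S$, let $O_S$ be the set on which the restriction $g_S$ of the gradient is nonzero. Its complement is null, and each of its connected components has $w^*$ in its closure.

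The update $\Psi$ with mask $S$ is analytic on $O_S$, with Jacobian
$$D\Psi=I-\eta H_1\big(I+\rho\|g_S\|^{-1}\Pi H_0\big).$$
Here $H_0$ and $H_1$ are the Hessians at $w$ and $w+\epsilon$. The matrix $\Pi$ projects orthogonally onto the vectors supported on $S$ and orthogonal to $g_S$. With $K=(I-\eta H_1)^{-1}H_1$,
$$\det D\Psi=\det(I-\eta H_1)\,\det\big(I-\eta\rho\|g_S\|^{-1}\,\Pi H_0K\Pi\big).$$
Near $w^*$, the matrix $H_0K$ is close to $I$ and $\|g_S\|^{-1}$ is large, so this determinant is nonzero.

By analyticity, the determinant vanishes only on a null subset of $O_S$. Preimages of null sets under $\Psi$ are therefore null. There are countably many finite sequences of masks, so the starts that ever reach $g_\Omega=0$ form a null set. ∎
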